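\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}

\title{On the Price of Anarchy of Robust Network Creation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Networks built by selfish agents have to cope with failing links. In the Adversary Network Creation Game of Chauhan, Lenzner, Melnichenko and M\"unn, $n$ agents buy edges at price $\alpha$ and pay their expected distances after one uniformly random edge has been deleted. The main theorem on this game bounds the Price of Anarchy of pure equilibria by $\mathcal{O}(1+\alpha/\sqrt{n})$. We give a short, self-contained proof. It rests on two observations about $2$-edge-connected networks: the failure at most doubles distances in expectation, and a new edge keeps at least half of the value it would have without failures. The proof gives the slightly stronger bound $24+32(\alpha^2/n)^{1/3}$. Combined with a known region-growing argument, the same observations yield $2^{\mathcal{O}(\sqrt{\log n})}$ for all $\alpha>0$, and a constant bound if $\alpha\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
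\end{abstract}

\section{Introduction}
Many communication networks have no designer. Their participants pay for links of their own choice, and they want routes that are short and remain available when a link breaks. How much efficiency is lost by leaving these decisions to the participants?

Chauhan, Lenzner, Melnichenko and M\"unn~\cite{CLMM16} proposed a simple game for studying this question and bounded its Price of Anarchy. Their analysis reworks the arguments for the failure-free game in terms of expected distances. This is delicate, because every purchase or deletion changes both the backup routes and the failure probability of all other edges. We show that the randomness can be dealt with once, at the start, at the expense of two factors of $2$. Everything after that concerns ordinary graph distances.

\subsection{Related Work}
The failure-free Network Creation Game (NCG) is due to Fabrikant et al.~\cite{Fab03}. Albers et al.~\cite{Al14} bounded its Price of Anarchy by $\mathcal{O}(1+\min\{\alpha^2/n,\,n^2/\alpha\}^{1/3})$. Two of their ideas reappear below. One is to let every agent drop its edges outside a fixed shortest-path tree. The other is to bound the diameter by playing two edge purchases against each other. Demaine et al.~\cite{De12} used region growing to obtain $2^{\mathcal{O}(\sqrt{\log n})}$ in general and a constant for $\alpha\le n^{1-\varepsilon}$. Recently, Alimi et al.~\cite{ABGL26} showed that no constant bound holds in the NCG for all prices.

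The adversary that deletes a random edge comes from Kliemann~\cite{Kli11}, whose agents care about reachability only. Chauhan et al.~\cite{CLMM16} combined it with the NCG. The proof of their bound $\mathcal{O}(1+\alpha/\sqrt n)$~\cite[Theorem~10]{CLMM16}, the only one we know of, has four parts. It bounds the diameter after an edge deletion, counts the edges in cuts of size two by repeatedly transforming the network, charges the remaining edges one at a time, and adapts the diameter argument of~\cite{Al14} to expected distances. They also point out that expected distances make it difficult to carry over the technique of~\cite{De12}.

\subsection{Model and Notation}
We work with the \emph{Adversary NCG} (Adv-NCG) as defined in~\cite{CLMM16}. There is a set $V$ of $n\ge 2$ agents and an edge price $\alpha\ge 0$. Agent $u$ chooses a finite multi-set $S_u$ over $V\setminus\{u\}$ and owns one undirected edge to each of its entries. These edges form a multi-graph $G=(V,E)$. Let $d_G(u,x)$ be the hop distance, which is infinite between different components, and put
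\[
\delta_G(u)=\sum_{x\in V}d_G(u,x),\qquad \dist_G(u)=\frac1{|E|}\sum_{f\in E}\delta_{G-f}(u),
\]
with $\dist_G(u)=\infty$ if $E=\emptyset$. Agent $u$ pays $\cost_u(G,\alpha)=\alpha|S_u|+\dist_G(u)$, and the \emph{social cost} $\cost(G,\alpha)$ is the sum over all agents. A network is in \emph{pure Nash Equilibrium} (NE) if no agent can lower its cost by changing only its own multi-set. Let $\OPT(n,\alpha)$ be the minimum social cost. The \emph{Price of Anarchy} (PoA) for $n$ and $\alpha$ is the worst ratio $\cost(G,\alpha)/\OPT(n,\alpha)$ over all NE networks $G$.

An agent has finite cost exactly if $G$ is $2$-edge-connected. Any agent can achieve this by buying two edges to everybody else, so every NE network is $2$-edge-connected. A $2$-edge-connected network has minimum degree at least two and hence at least $n$ edges. Therefore
\begin{equation}\label{eq_opt}
\OPT(n,\alpha)\ \ge\ \alpha n+n(n-1).
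\end{equation}

\subsection{Our Contribution}
Section~\ref{sec_NE} proves from first principles that the PoA of the Adv-NCG is in $\mathcal{O}(1+\alpha/\sqrt n)$, for all $n\ge2$ and $\alpha\ge0$. The new ingredients are Lemmas~\ref{lem_double} and~\ref{lem_half}. Both follow by asking how likely the adversary is to hit one fixed shortest path.

Lemma~\ref{lem_double} lets us bound edge cost and distance cost together, using one deviation per agent. This replaces the first three parts of the proof in~\cite{CLMM16}. Lemma~\ref{lem_half} shows that an NE network is stable against single edge purchases in the failure-free game at price $2\alpha$. So the fourth part needs no adaptation to expected distances, and we obtain the stronger bound $\mathcal{O}(1+(\alpha^2/n)^{1/3})$ with no extra work.

Section~\ref{sec_growth} is not needed for this result. It shows that, for $\alpha>0$, the technique of Demaine et al.\ carries over as well.

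\section{Analysis of Equilibrium Networks}\label{sec_NE}

\subsection{The Influence of the Adversary}
We begin with the effect of the failure on distances.

\begin{lemma}\label{lem_double}
If $G$ is $2$-edge-connected, then $\dist_G(u)\le 2\delta_G(u)$ for every agent $u$.
\end{lemma}
\begin{proof}
Let $G$ have $m$ edges, and fix a shortest path from $u$ to a node $x$, say of length $\ell$. If the adversary misses this path, the distance remains $\ell$. The path is hit with probability $\ell/m$, and then the distance is at most $m$, because the network is still connected. So the expected distance is at most $\ell+\frac{\ell}{m}\cdot m=2\ell$. Now sum over $x$.
\end{proof}

\noindent Next we consider its effect on the value of a new edge.

\begin{lemma}\label{lem_half}
Let $G$ be $2$-edge-connected and let $G'$ arise from $G$ by adding an edge $e$. Then for every agent $u$
\[
\dist_G(u)-\dist_{G'}(u)\ \ge\ \tfrac12\bigl(\delta_G(u)-\delta_{G'}(u)\bigr).
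\]
\end{lemma}
\begin{proof}
Let $f$ be a uniformly random edge of $G'$. We delete it from both networks, where $G-e$ means $G$. The expectation of $\delta_{G-f}(u)$ is a weighted average of $\dist_G(u)$ and the no larger number $\delta_G(u)$. Hence
\[
\dist_G(u)-\dist_{G'}(u)\ \ge\ \sum_{x\in V}\mathbb{E}\bigl[d_{G-f}(u,x)-d_{G'-f}(u,x)\bigr].
\]
Fix $x$ and a shortest $u$-$x$-path $P$ in $G'$, say of length $\ell$. The difference in brackets is never negative, since $G-f\subseteq G'-f$. If $f\notin P$, it is at least $d_G(u,x)-d_{G'}(u,x)$.

It remains to see that $f\notin P$ has probability at least $\frac12$. For $0\le i<\ell$, the edges of $G'$ between the nodes at distance $i$ and those at distance $i+1$ from $u$ form a cut, so there are at least two of them. Thus $G'$ has at least $2\ell$ edges.
\end{proof}

\noindent For $u\ne w$ let $\gain(u,w)=\delta_G(u)-\delta_{G+uw}(u)$ be the failure-free saving of $u$ from a new edge $uw$. In an NE, buying this edge lowers $\dist_G(u)$ by at most $\alpha$. So Lemma~\ref{lem_half} gives:

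\begin{corollary}\label{cor_gain}
In every NE network, $\gain(u,w)\le2\alpha$ for all $u\ne w$.
\end{corollary}

\subsection{From the Diameter to the Social Cost}
We use the tree deviation of Albers et al.~\cite{Al14}, with one backup edge for each tree edge. Sparse subgraphs of this kind are a standard tool, see e.g.~\cite{NI92}.

\begin{theorem}\label{thm_cost}
Every NE network $G$ with diameter $D$ satisfies
\[
\cost(G,\alpha)\ \le\ 2\alpha(n-1)+4Dn(n-1)\ \le\ 4D\cdot\OPT(n,\alpha).
\]
\end{theorem}
\begin{proof}
Let $T$ be a breadth-first search tree of $G$. Distances in $T$ are at most $2D$. For each edge $t$ of $T$, add to $T$ another edge of $G$ that joins the two components of $T-t$. Such an edge exists because $t$ is not a bridge of $G$. The resulting network $H$ is $2$-edge-connected and has at most $2(n-1)$ edges.

Suppose that agent $u$ owns $h_u$ edges of $H$ and deletes all its other edges. The new network still contains $H$, so it is $2$-edge-connected and its distances are at most $2D$. By Lemma~\ref{lem_double} and the equilibrium condition,
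\[
\cost_u(G,\alpha)\ \le\ \alpha h_u+4D(n-1).
\]
Summing over $u$ gives the first inequality. The second follows from~\eqref{eq_opt} and $D\ge1$.
\end{proof}

\begin{remark}\upshape
Dropping all edges outside $H$ at once also avoids a problematic step in the proof of~\cite[Theorem~7]{CLMM16}. There, for an edge $e$ at $v$ that lies in no cut of size two, the estimate $\delta_{G-e-f}(v)\le\delta_{G-f}(v)+4D|V_e|$ is used, where $V_e$ consists of the nodes to which all shortest paths from $v$ in $G$ use $e$. This is not true for all $2$-edge-connected networks. In a triangle with one side at $v$ doubled into $e$ and $f$, it reads $3\le2$. Theorem~\ref{thm_cost} confirms the statement that the estimate was meant to prove.
\end{remark}

\subsection{Price of Anarchy}
By Corollary~\ref{cor_gain}, we can bound the diameter without any reference to the adversary. The two kinds of purchases are those of Albers et al.~\cite{Al14}.

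\begin{lemma}\label{lem_diam}
Every NE network has diameter $D\le 6+8(\alpha^2/n)^{1/3}$.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be at distance $D$ and put $r=\lfloor (D-1)/3\rfloor$, so that $3r+1\le D\le 3r+3$. We may assume $r\ge2$. The balls of radius $r$ around $u$ and $v$ are disjoint. By symmetry, let the ball $B=\{x: d_G(u,x)\le r\}$ have at most $n/2$ nodes.

A new edge $vu$ lowers the distance from $v$ to each node of $B$ from at least $2r+1$ to at most $r+1$. Hence
\[
r|B|\ \le\ \gain(v,u)\ \le\ 2\alpha .
\]
For each $x\notin B$, a shortest $u$-$x$-path visits nodes $w_1,\dots,w_r\in B$ with $d_G(u,w_i)=i$, and a new edge $uw_i$ brings $x$ closer to $u$ by $i-1$. Summing over all $i$ and $x$ gives
\[
\frac n2\binom r2\ \le\ \sum_{w\in B\setminus\{u\}}\gain(u,w)\ \le\ 2\alpha|B|\ \le\ \frac{4\alpha^2}{r}.
\]
Thus $(r-1)^3\le16\alpha^2/n$, and $D\le 6+3(r-1)\le 6+8(\alpha^2/n)^{1/3}$.
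\end{proof}

\noindent The main theorem of~\cite{CLMM16} follows.

\begin{theorem}\label{thm_PoA}
For all $n\ge2$ and $\alpha\ge0$, the Price of Anarchy of the Adv-NCG is at most $24+32(\alpha^2/n)^{1/3}$. In particular, it is in $\mathcal{O}(1+\alpha/\sqrt n)$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm_cost} and Lemma~\ref{lem_diam}. For the second statement, use $t^{2/3}\le1+t$ with $t=\alpha/\sqrt n$.
\end{proof}

\section{Stronger Bounds via Region Growing}\label{sec_growth}
Corollary~\ref{cor_gain} is also all that the region-growing argument of Demaine et al.~\cite{De12} needs. We include a version of their argument to keep the paper self-contained. Fix an NE network $G$ with $\alpha>0$. For an integer $s\ge1$ let $B(u,s)=\{x: d_G(u,x)<s\}$ and $b(s)=\min_u|B(u,s)|$.

\begin{lemma}\label{lem_growth}
If $b(4s)\le n/2$, then $b(4s)\ge\frac{sn}{4\alpha}\,b(s)$.
\end{lemma}
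\begin{proof}
Choose $u$ with $|B(u,4s)|=b(4s)$. Among the nodes at distance exactly $3s$ from $u$, let $A$ be a maximal set with pairwise distances at least $2s$. The balls $B(a,s)$ for $a\in A$ are disjoint subsets of $B(u,4s)$, so $b(4s)\ge|A|\,b(s)$.

For each of the at least $n/2$ nodes $x\notin B(u,4s)$, a shortest $u$-$x$-path contains a node $w$ at distance $3s$ from $u$. By maximality, some $a\in A$ has $d_G(a,w)\le2s-1$. A new edge $ua$ then brings $x$ closer to $u$ by at least $s$. Hence $sn/2\le\sum_{a\in A}\gain(u,a)\le2\alpha|A|$.
\end{proof}

\begin{theorem}\label{thm_strong}
For all $n\ge2$ and $\alpha>0$, the Price of Anarchy of the Adv-NCG is at most $2^{\mathcal{O}(\sqrt{\log n})}$. If moreover $\alpha\le n^{1-\varepsilon}$ for some $\varepsilon>0$, then it is in $\mathcal{O}(4^{1/\varepsilon})$.
\end{theorem}
\begin{proof}
Put $s=\lceil4\alpha/n\rceil$ and $q=sn/(4\alpha)$, so that $q\ge\max\{1,n/(4\alpha)\}$. Let $k$ be any positive integer with
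\begin{equation}\label{eq_k}
q^k\,2^{k(k-1)}\ \ge\ n .
\end{equation}
Suppose that $b(4^ks)\le n/2$. Since $b$ is non-decreasing, Lemma~\ref{lem_growth} applies to $s,4s,\dots,4^{k-1}s$ and yields $b(4^ks)\ge\prod_{i=0}^{k-1}4^iq\ge n$, a contradiction. So any two balls $B(\cdot,4^ks)$ intersect, and the diameter is at most $2\cdot4^ks$. Since $(n-1)s\le n-1+4\alpha$, Theorem~\ref{thm_cost} and~\eqref{eq_opt} give
\[
\cost(G,\alpha)\ \le\ 2\alpha n+8\cdot4^k\,n\,(n-1+4\alpha)\ \le\ (2+32\cdot4^k)\OPT(n,\alpha).
\]
Condition~\eqref{eq_k} always holds for $k=\lceil\sqrt{\log_2n}\,\rceil+1$. If $\alpha\le n^{1-\varepsilon}$, then its left-hand side is at least $n^{\varepsilon k}2^{k(k-3)}$, so it also holds for $k=\max\{3,\lceil1/\varepsilon\rceil\}$.
\end{proof}

\section{Conclusion}
The upper bound on the PoA of the Adv-NCG needs only two facts about the adversary: it at most doubles distances in expectation, and it at most halves the value of a new edge. Both use that exactly one edge fails and that it is chosen uniformly. It would be interesting to find substitutes for node failures or for an adversary that targets important edges.

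Our results are upper bounds only. We do not know whether the PoA of the Adv-NCG is unbounded, as it is for the NCG~\cite{ABGL26}. By Theorem~\ref{thm_strong}, a family of equilibria showing this would need $\alpha\ge n^{1-o(1)}$.

\begin{thebibliography}{9}

\bibitem{Al14}
S.~Albers, S.~Eilts, E.~Even-Dar, Y.~Mansour, and L.~Roditty.
On Nash equilibria for a network creation game.
\emph{ACM Transactions on Economics and Computation}, 2(1), 2014. Conference version in SODA 2006.

\bibitem{ABGL26}
M.~Alimi, D.~Bil\`o, H.~Gawendowicz, and P.~Lenzner.
The price of anarchy of the sum network creation game is not constant.
arXiv:2612.27395, 2026.

\bibitem{CLMM16}
A.~Chauhan, P.~Lenzner, A.~Melnichenko, and M.~M\"unn.
On selfish creation of robust networks (full version).
arXiv:1607.02071, 2016.

\bibitem{De12}
E.~D. Demaine, M.~Hajiaghayi, H.~Mahini, and M.~Zadimoghaddam.
The price of anarchy in network creation games.
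\emph{ACM Transactions on Algorithms}, 8(2), Article 13, 2012.

\bibitem{Fab03}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker.
On a network creation game.
In \emph{PODC}, pages 347--351, 2003.

\bibitem{Kli11}
L.~Kliemann.
The price of anarchy for network formation in an adversary model.
\emph{Games}, 2(3), 2011. arXiv:1202.5025.

\bibitem{NI92}
H.~Nagamochi and T.~Ibaraki.
A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph.
\emph{Algorithmica}, 7:583--596, 1992.

\end{thebibliography}

\end{document}
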